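# A SHORT PROOF OF CONSISTENT OFFLINE CLUSTERING OF ARMA PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Adamyan's theorem that farthest-point clustering, applied to BIC penalized quasi-maximum likelihood fits, consistently groups invertible ARMA processes by their forecasting functions. The proof does not use consistency of the estimated orders or parameters. A single comparison of the fitted model with the true one bounds the error in the autoregressive metric, and the ergodic theorem is the only probabilistic limit theorem needed. The same argument gives strong consistency.

**MSC2020 numbers:** 62M10; 62H30.

**Keywords:** consistent clustering; ARMA processes; autoregressive metric; prediction error.

## 1. Introduction

To cluster time series is to divide a collection of observed trajectories into groups with common dynamics. In the offline problem the number of trajectories is fixed and their lengths grow. An algorithm is consistent if it finds the correct groups in this limit.

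In [2] and [3], the authors showed that farthest-point clustering is consistent for stationary ergodic processes. Their argument applies to any distance that can be estimated consistently. In [1], Adamyan treated ARMA processes of unknown orders, using the autoregressive metric of Piccolo [4], and proved weak consistency [1, Theorem 3.2]. That proof has two parts. It first obtains a consistent distance estimate from the model selection theorem of [5], by which BIC finds the true orders and parameters. It then bounds the conditional probability of success at each step of the algorithm. The second part can be shortened by the argument of [2]. Most of the work, however, lies in the model selection theorem, and this remains so if one uses the results of [6] or [7] instead.

In this paper, we remove the model selection theorem from the proof. The BIC penalty per observation tends to zero, so the selected model predicts almost as well as the true one, whatever its orders are. Its excess prediction error in turn bounds its squared distance from the true model. Thus we need no separate treatment of underfitting and overfitting, no identifiability, and no derivatives of the likelihood.

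The ideas behind this argument are classical. Comparing criteria through uniform convergence is Wald's method, used for linear time series in [8]. Studying the fitted predictor in place of its parameters is the viewpoint of Ljung [9]. Recently, Paulin and Elvira [10] obtained rates for the AR($\infty$) coefficients of regularized vector ARMA fits without identifying the parameters. Our clustering step is that of Ryabko [2, Theorem 1]. Our contribution is to show that an elementary estimate of this kind, proved in full in Proposition 3.1, is all that the theorem of [1] requires.

## 2. Problem setup

Sequences of coefficients are indexed by $j\ge0$. We write $*$ for convolution and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $\ell^1$ and $\ell^2$ norms.

A parameter vector $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)$ of orders $(p,q)$ defines the polynomials
$$\phi(z)=1-\phi_1z-\dots-\phi_pz^p,\qquad \theta(z)=1+\theta_1z+\dots+\theta_qz^q.$$
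Let $\pi(\beta)$ be the sequence of Taylor coefficients of $\phi/\theta$ at zero. In particular $\pi_0(\beta)=1$.

**Definition 2.1** (ARMA process). *Suppose that $\phi$ and $\theta$ have no zeros in $|z|\le1$, and let $\epsilon_t$ be independent $N(0,\sigma^2)$ variables, $\sigma^2>0$. The stationary solution of $\phi(B)X_t=\theta(B)\epsilon_t$, where $B$ is the lag operator, is the causal invertible ARMA process with parameters $(\beta,\sigma^2)$.*

For such a process, $\pi=\pi(\beta)$ and the sequence $\psi$ of Taylor coefficients of $\theta/\phi$ are absolutely summable, and [11, Section 3.1]
$$\epsilon_t=\sum_{j\ge0}\pi_jX_{t-j},\qquad X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad \psi*\pi=(1,0,0,\dots).\tag{2.1}$$
The forecasting function is therefore
$$\mathbb E[X_t\mid X_{t-1},X_{t-2},\dots]=-\sum_{j\ge1}\pi_jX_{t-j}.$$
Causality is implicit in [1], which uses this description of the forecast and a theorem on causal processes. Two processes have the same forecasting function exactly when the *autoregressive metric*
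$$d_{PIC}(X^{(1)},X^{(2)})=\|\pi^{(1)}-\pi^{(2)}\|_2$$
vanishes.

The dataset is $\mathcal D=\{\mathbf x_1,\dots,\mathbf x_N\}$, where $\mathbf x_i$ consists of the values at times $1,\dots,n_i$ of an ARMA process $X^{(i)}$ with sequence $\pi^{(i)}$. The samples may depend on one another. Exactly $\kappa<N$ different forecasting functions occur. Put $n_{\min}=\min_i n_i$.

**Definition 2.2** (Ground truth). *The ground truth $\mathcal G$ is the partition of $\{1,\dots,N\}$ into $\kappa$ classes in which $i$ and $j$ share a class if and only if $\pi^{(i)}=\pi^{(j)}$.*

**Definition 2.3** (Consistency). *A clustering function $f$ is weakly asymptotically consistent if $P(f(\mathcal D,\kappa)=\mathcal G)\to1$ as $n_{\min}\to\infty$. It is strongly asymptotically consistent if there is an almost surely finite random variable $T$ such that $f(\mathcal D,\kappa)=\mathcal G$ whenever $n_{\min}>T$.*

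We use the ergodic theorem in the following form [12, Chapter 6]. If the $\epsilon_t$ are i.i.d. and $Y_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ is integrable, then $n^{-1}\sum_{t=1}^nY_t\to\mathbb EY_0$ almost surely.

## 3. Main results

### 3.1. Estimation of the autoregressive metric

We first recall the estimator of [1]. Consider one sample $x_t=X_t$, $1\le t\le n$. As in [5], the unobserved $x_t$, $t\le0$, are fixed starting values, of which only finitely many are nonzero (usually none). For a sequence $a$, let
$$S_n(a)=\frac1n\sum_{t=1}^n\Big(\sum_{j\ge0}a_jx_{t-j}\Big)^2 .$$
Let $\Theta$ be the set of candidate pairs $(\beta,v)$, where $\beta$ has orders $p\le p_{\max}$, $q\le q_{\max}$, and $v>0$ is the candidate noise variance. With $\widehat L_n$ the Gaussian quasi-log likelihood, the BIC criterion $-2\widehat L_n+(p+q)\log n$, divided by $n$, is
$$J_n(\beta,v)=\log v+\frac{S_n(\pi(\beta))}{v}+(p+q)\frac{\log n}{n}.$$
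The estimator $(\widehat\beta,\widehat v)$ is any measurable minimizer of $J_n$ over $\Theta$, and $\widehat\pi=\pi(\widehat\beta)$.

The results of [1] rest on the "standard regularity assumptions" of [5, Theorem 3.1]. We keep only the following two, which are in force from now on.

* **(A1)** The true pair $(\beta,\sigma^2)$ of each sample belongs to $\Theta$.
* **(A2)** The numbers $w_j=\sup_{(\beta,v)\in\Theta}|\pi_j(\beta)|$ satisfy $\sum_jw_j<\infty$.

Knowledge of the maximum orders enters through (A1). Condition (A2) is Assumption $A(f_\theta,\Theta)$ of [5], written for ARMA models. It holds whenever, for each $(p,q)$, the vector $\beta$ ranges over a compact set of invertible models. Indeed, the functions $\phi/\theta$ are then analytic and bounded by a common constant $M$ on some disc $|z|\le\rho$ with $\rho>1$, so $w_j\le M\rho^{-j}$ by Cauchy's estimate.

**Proposition 3.1.** *Almost surely, $\|\widehat\pi-\pi\|_2\to0$ as $n\to\infty$.*

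**Proof.** Put $\gamma(j,k)=\mathbb E X_{t-j}X_{t-k}$. For $a\in\ell^1$, define
$$S(a)=\mathbb E\Big(\sum_{j\ge0}a_jX_{t-j}\Big)^2=\sum_{j,k\ge0}a_ja_k\gamma(j,k).$$

*Step 1: the prediction error controls the distance.* Let $a_0=1$ and $h=(a-\pi)*\psi$. Then $h_0=0$, and (2.1) gives
$$\sum_{j\ge0}a_jX_{t-j}=\epsilon_t+\sum_{j\ge1}h_j\epsilon_{t-j}.$$
Hence $S(a)=\sigma^2(1+\|h\|_2^2)$, and in particular $S(\pi)=\sigma^2$. Since $a-\pi=h*\pi$ and $\|h*\pi\|_2\le\|\pi\|_1\|h\|_2$,
$$\|a-\pi\|_2^2\le\|\pi\|_1^2\Big(\frac{S(a)}{\sigma^2}-1\Big).\tag{3.1}$$

*Step 2: $S_n$ is uniformly close to $S$.* Let $\gamma_n(j,k)=n^{-1}\sum_{t=1}^nx_{t-j}x_{t-k}$. Expanding the square in $S_n$, we get for every candidate sequence $a$
$$\frac{|S_n(a)-S(a)|}{\sigma^2}\le r_n:=\frac1{\sigma^2}\sum_{j,k\ge0}w_jw_k\,|\gamma_n(j,k)-\gamma(j,k)|.\tag{3.2}$$
The starting values affect at most $\max(j,k)$ terms of $\gamma_n(j,k)$. So by the ergodic theorem, almost surely $\gamma_n(j,k)\to\gamma(j,k)$ for all $j,k$. Fix such an outcome. By the Cauchy–Schwarz inequality,
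$$|\gamma(j,k)|\le\gamma(0,0),\qquad |\gamma_n(j,k)|\le\frac1n\sum_{t\le n}x_t^2 .$$
The last expression converges to $\gamma(0,0)$, so the differences $|\gamma_n(j,k)-\gamma(j,k)|$ are bounded uniformly in $n,j,k$. By (A2) and dominated convergence for series, $r_n\to0$.

*Step 3: comparison with the true model.* Let $D=p_{\max}+q_{\max}$, and let $(\beta,\sigma^2)$ be the true pair. Then
$$S_n(\widehat\pi)\le e^{J_n(\widehat\beta,\widehat v)-1}\le e^{J_n(\beta,\sigma^2)-1}\le\sigma^2e^{r_n}n^{D/n}.\tag{3.3}$$
The first inequality follows from $y\le e^{y-1}$ at $y=S_n(\widehat\pi)/\widehat v$, as the penalty is nonnegative. The second follows from minimality and (A1). The third uses $S_n(\pi)/\sigma^2\le1+r_n$, which follows from (3.2) at $a=\pi$.

Combining (3.1) and (3.2) at $a=\widehat\pi$ with (3.3), we obtain
$$\|\widehat\pi-\pi\|_2^2\le\|\pi\|_1^2\big(e^{r_n}n^{D/n}+r_n-1\big)\longrightarrow0.\qquad\square$$

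Let $\widehat\pi^{(i)}$ be the estimate computed from $\mathbf x_i$. The distance estimate of [1] is
$$\widehat d_{PIC}(\mathbf x_i,\mathbf x_j)=\Big\{\sum_{l=1}^{\tau}\big(\widehat\pi^{(i)}_l-\widehat\pi^{(j)}_l\big)^2\Big\}^{1/2},$$
where the truncation level $\tau$ tends to infinity with the sample lengths, at any rate. By the triangle inequality, replacing the estimated coefficients by the true ones changes this quantity by at most $\|\widehat\pi^{(i)}-\pi^{(i)}\|_2+\|\widehat\pi^{(j)}-\pi^{(j)}\|_2$. With the true coefficients it tends to $d_{PIC}(X^{(i)},X^{(j)})$. Hence Proposition 3.1 gives, almost surely,
$$\widehat d_{PIC}(\mathbf x_i,\mathbf x_j)\longrightarrow d_{PIC}(X^{(i)},X^{(j)})\quad\text{for all } i,j,\ \text{ as } n_{\min}\to\infty.\tag{3.4}$$

**Algorithm 1** (from [1]). *Input:* $\mathcal D$, $\kappa$, $(p_{\max},q_{\max})$.

1. Fit each sample by minimizing the BIC criterion, and compute $\widehat d_{PIC}$.
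2. Put $c_1=1$. For $k=2,\dots,\kappa$, let $c_k$ be an index $i$ that maximizes $\min_{l<k}\widehat d_{PIC}(\mathbf x_i,\mathbf x_{c_l})$. Start with the clusters $C_k=\{c_k\}$, $k=1,\dots,\kappa$.
3. Add each remaining index in turn to the cluster containing the nearest sample already assigned.

*Output:* $f(\mathcal D,\kappa)=\{C_1,\dots,C_\kappa\}$.

Ties are broken arbitrarily. The proof below applies unchanged if the third step searches only among the centres $c_1,\dots,c_\kappa$.

### 3.2. Consistency of Algorithm 1

Denote the lower bound of [1, Theorem 3.2] by
$$b(\eta)=\big(1-(N-\kappa)(4-4\eta)\big)(4\eta-3)^{\kappa-1}.$$

**Theorem 3.2.** *Let the maximum orders and the number of clusters $\kappa$ be known. Then Algorithm 1 is strongly and weakly asymptotically consistent. Moreover, for each $\eta\in[3/4,1)$ there is $n$ such that $n_{\min}>n$ implies*
$$P(f(\mathcal D,\kappa)=\mathcal G)\ge b(\eta).\tag{3.5}$$
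*The same holds for every other $\eta\in(0,1)$ with $b(\eta)<1$.*

**Proof.** The case $\kappa=1$ is trivial. Otherwise, let $\delta$ be the smallest nonzero value of $d_{PIC}(X^{(i)},X^{(j)})$. By (3.4), there is an almost surely finite $T$ such that, for $n_{\min}>T$ and all $i,j$,
$$\widehat d_{PIC}(\mathbf x_i,\mathbf x_j)<\delta/2\iff i\text{ and }j\text{ lie in the same class of }\mathcal G.$$
Suppose that $n_{\min}>T$. We argue as in [2].

While fewer than $\kappa$ centres have been chosen, some class has no centre. Its members are at distance at least $\delta/2$ from all centres, whereas each member of a class with a centre is at distance less than $\delta/2$ from that centre. So the next centre comes from a new class, and in the end every class has exactly one.

Each remaining sample is now at distance less than $\delta/2$ from the centre of its class. The nearest assigned sample therefore belongs to that class too. By induction every assignment is correct, so $f(\mathcal D,\kappa)=\mathcal G$.

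This proves strong consistency, and
$$P(f(\mathcal D,\kappa)=\mathcal G)\ge P(T<n_{\min})\longrightarrow1.$$
Weak consistency follows, and so does (3.5) whenever $b(\eta)<1$. Finally, $N-\kappa\ge1$ gives $b(\eta)\le(4\eta-3)^\kappa<1$ for $\eta\in[3/4,1)$. $\square$

**Remark 3.1** (The range of $\eta$). In [1], inequality (3.5) is stated for all $\eta\in(0,1)$. The condition $b(\eta)<1$ is a necessary correction, and it matters only when $\kappa$ is even and $\eta<3/4$. If $b(\eta)>1$, the inequality is plainly false. For example, $N=3$, $\kappa=2$, $\eta=1/4$ give $b(\eta)=4$. It cannot hold in general when $b(\eta)=1$ either. For independent Gaussian samples of given lengths, the laws of the data under two different ground truths have the same null sets, so no clustering function is correct with probability one under both.

**Remark 3.2** (The noise). The proof of Theorem 3.2 uses only that the noise is i.i.d. with mean zero and finite positive variance. The notation of [1] suppresses the variance parameter. We have allowed it to be known or estimated. If instead $v$ is frozen at an arbitrary positive value, it suffices that the true $\beta$ be a candidate. Minimality then gives $S_n(\widehat\pi)\le S_n(\pi)+vD\log n/n$, which replaces (3.3), and the rest of the proof is the same.

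## References

[1] G. L. Adamyan, "Weakly consistent offline clustering of ARMA processes", Izvestiya NAN Armenii, Matematika, **58(3)**, 3–13 (2023).

[2] D. Ryabko, "Clustering processes", Proceedings of the 27th International Conference on Machine Learning (2010). arXiv:1005.0826.

[3] A. Khaleghi, D. Ryabko, J. Mary, P. Preux, "Consistent algorithms for clustering time series", Journal of Machine Learning Research, **17(3)**, 1–32 (2016).

[4] D. Piccolo, "A distance measure for classifying ARIMA models", Journal of Time Series Analysis, **11(2)**, 153–164 (1990).

[5] J.-M. Bardet, K. Kamila, W. Kengne, "Consistent model selection criteria and goodness-of-fit test for common time series models", Electronic Journal of Statistics, **14(1)**, 2009–2052 (2020). Theorems and assumptions are cited as in arXiv:1907.09762.

[6] E. J. Hannan, "The estimation of the order of an ARMA process", The Annals of Statistics, **8(5)**, 1071–1081 (1980).

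[7] W. Kengne, "Strong consistent model selection for general causal time series", arXiv:2008.08778 (2020).

[8] E. J. Hannan, "The asymptotic theory of linear time-series models", Journal of Applied Probability, **10(1)**, 130–145 (1973).

[9] L. Ljung, "Convergence analysis of parametric identification methods", IEEE Transactions on Automatic Control, **23(5)**, 770–783 (1978).

[10] D. Paulin, V. Elvira, "Scalable estimation of VARMA models", arXiv:2608.06340 (2026).

[11] P. J. Brockwell, R. A. Davis, Introduction to Time Series and Forecasting, 2nd ed., Springer (2002).

[12] R. Durrett, Probability: Theory and Examples, 5th ed., Cambridge University Press (2019).
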